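# Identifying Causal Effects When Functional Dependencies Have Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing that some variables in a causal graph are functions of their parents can make a causal effect identifiable. We ask what remains of this gain when each dependency may fail with probability $\varepsilon$. The answer depends on a *distance* $d$, the least number of dependencies that must be given up to lose the conclusion. As with error-correcting codes, half of this distance can be relied on. First, in every graph, the largest violation of a D-separation statement has order exactly $\varepsilon^{\lceil d/2\rceil}$. Second, under an overlap condition on a single treatment, its effect on the other observed variables can be computed with error $O(\varepsilon^{d/2})$, however rare their states are. This exponent is optimal for every $d\ge2$, so the smallest possible error can be a fractional power such as $\varepsilon^{3/2}$. The upper bound comes from a procedure that uses the observational distribution to bound how much each observation can implicate each dependency.

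## 1 Introduction

A causal effect is identifiable when a causal graph and an observational distribution leave only one possible value for it (Pearl, 2009). Chen and Darwiche (2024a) showed that more effects become identifiable if some variables are known to be *functional*, that is, determined by their parents through unknown functions. For instance, a hidden variable that is a function of observed variables cannot confound its children.

Rules of this kind usually have exceptions. A dose may be set by body weight except when a physician overrides the protocol. One such exception per hundred patients is enough to make the dose a confounder again. We therefore ask how uncertain a causal effect becomes when each dependency fails with probability at most $\varepsilon$.

One might expect the uncertainty to be proportional to $\varepsilon$. Consider, however, the following graph, in which $W_1,W_2,W_3$ are hidden and functional:

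$$X\to M\to Y\leftarrow Z,\qquad X\leftarrow W_1\to Z\leftarrow W_2\to Y\leftarrow W_3\to M. \tag{1}$$

A functional root is simply a constant. One could also give each $W_i$ an observed parent of its own. There are two standard formulas for $\Pr_x(z,m,y)$:

$$\Pr(z)\Pr(m,y\mid x,z)\qquad\text{and}\qquad \sum_a\Pr(z,a)\Pr(m\mid x,z)\Pr(y\mid a,z,m), \tag{2}$$

where $a$ ranges over the states of $X$. The first (back-door) is exact if $W_1$ or $W_2$ is functional. The second (front-door) is exact if $W_3$ is. When all three dependencies have exceptions, each formula can be wrong by order $\varepsilon$. Yet the effect can be computed to within $O(\varepsilon^{3/2})$, and no method does better. The exponent is half the number of dependencies that separate the treatment from its child $M$. We show that this guarantee holds in every graph.

Work on identifiability under additional constraints treats the constraints as exact (Chen and Darwiche, 2024a,b). Among studies of inexact assumptions, the closest is that of Jiang et al. (2023), who bound an effect when the treatment and outcome share a confounder of small entropy. Schulman and Srivastava (2016) study how identification amplifies small perturbations, and Kenig (2023) bounds the violation of a d-separation by the sum of the violations of its premises. Collider bias is known to be a product of several associations in particular small graphs (Ding and Miratrix, 2015; Nguyen et al., 2016), and Glynn and Kashin (2018) compare the biases of the back-door and front-door formulas. To our knowledge, the optimal order of the error has not been determined for general graphs. Our main theorem contains the identification condition of Tian and Pearl (2002) as its limit when $\varepsilon\to0$.

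Section 2 fixes notation. Section 3 defines exceptions and distance. Section 4 treats D-separation, Section 5 treats causal effects, and Section 6 concludes. All proofs are in the Appendix.

## 2 Technical Preliminaries

Variables have finitely many states. Uppercase letters denote variables, lowercase letters denote states, and bold letters denote sets. A *model* for a DAG $G$ chooses the states of each variable and a conditional probability table (CPT) for it. We write $\Pr$ for the resulting distribution and $\Pr_x$ for the distribution under $do(x)$. The observed variables are $\mathbf V$ and the others are hidden. If $T,T'\in\mathbf V$ and some directed path from $T$ to $T'$ has only hidden interior nodes, then $T$ is a *projected parent* of $T'$ and $T'$ is a *projected child* of $T$.

A set $\mathbf W$ of variables is designated as functional. A model is *exact* if the CPTs of $\mathbf W$ are deterministic. We use two existing notions.

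- $\mathbf Z$ *D-separates* $\mathbf X$ and $\mathbf Y$ in $\langle G,\mathbf W\rangle$ if and only if $\mathbf X$ and $\mathbf Y$ are independent given $\mathbf Z$ in every exact model (Geiger et al., 1990).
- A causal effect is *F-identifiable* if it has the same value in any two exact models with the same $\Pr(\mathbf V)>0$. This is the notion of Chen and Darwiche (2024a) under strict positivity.

Let $N$ be the number of variables in $G$. Unless stated otherwise, the constants in $O$, $\Omega$ and $\Theta$ depend only on $N$ and on the overlap parameter $\gamma$ of Section 5. In particular, they do not depend on the numbers of states. We write $[t]_+=\max(t,0)$.

## 3 Exceptions and Distance

We relax determinism while keeping the functions unknown.

**Definition 1.** Let $0<\varepsilon\le1/2$. A model is an **$\varepsilon$-model** if, for every $W\in\mathbf W$ and every instantiation $\mathbf p$ of its parents, the CPT of $W$ gives some state a probability of at least $1-\varepsilon$.

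Exceptions create dependence along the following structures.

**Definition 2.** Fix a set of variables $\mathbf Z$. A variable $S$ **feeds** $T$ if $S=T$, or if some directed path from $S$ to $T$ has no node in $\mathbf Z$ other than possibly $T$. A **chain** relative to $\mathbf Z$ is a sequence
$$T_0,S_1,T_1,\dots,S_k,T_k$$
in which the $T_i$ are distinct, the $S_i$ are distinct, $T_1,\dots,T_{k-1}\in\mathbf Z$, and each $S_i$ feeds both $T_{i-1}$ and $T_i$. The $S_i$ are its **sources**. Its **weight** is the number of sources in $\mathbf W$.

**Definition 3.** For disjoint sets $\mathbf X,\mathbf Y,\mathbf Z$, the **distance** of $(\mathbf X,\mathbf Y\mid\mathbf Z)$ is the least weight of a chain from $\mathbf X$ to $\mathbf Y$ relative to $\mathbf Z$. The **distance of a treatment** $X\in\mathbf V$ is the least weight of a chain, relative to $\mathbf V$, from $X$ to one of its projected children. If there is no such chain, the distance is $\infty$, and we set $\varepsilon^\infty=0$.

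Both distances can be found by a shortest-path computation. In graph (1), the only chain from $X$ to $M$ is $X,W_1,Z,W_2,Y,W_3,M$, so $X$ has distance 3. Distance measures how many dependencies a conclusion can afford to lose.

**Proposition 1.** The distance of $(\mathbf X,\mathbf Y\mid\mathbf Z)$ is the least number of variables that must be removed from $\mathbf W$ so that $\mathbf Z$ does not D-separate $\mathbf X$ and $\mathbf Y$. If the variables $\mathbf W$ are hidden, the distance of a treatment $X$ is the least number that must be removed so that the effect of $X$ on $\mathbf V\setminus\{X\}$ is not F-identifiable.

## 4 D-Separation with Exceptions

We measure dependence by the average total variation distance
$$\operatorname{dep}(\mathbf X,\mathbf Y\mid\mathbf Z)=\tfrac12\sum_{\mathbf x,\mathbf y,\mathbf z}\Pr(\mathbf z)\,\bigl|\Pr(\mathbf x,\mathbf y\mid\mathbf z)-\Pr(\mathbf x\mid\mathbf z)\Pr(\mathbf y\mid\mathbf z)\bigr|.$$

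**Theorem 1.** Let $(\mathbf X,\mathbf Y\mid\mathbf Z)$ have distance $d$. The supremum of $\operatorname{dep}(\mathbf X,\mathbf Y\mid\mathbf Z)$ over $\varepsilon$-models is $\Theta(\varepsilon^{\lceil d/2\rceil})$.

If $\mathbf Z\cap\mathbf W=\emptyset$ and $0<\delta\le8^{-N}$, the supremum over $\varepsilon$-models that satisfy $\Pr(\mathbf z)\ge\delta$ for all $\mathbf z$ is
$$\Theta\bigl(\min\{\varepsilon^{\lceil d/2\rceil},\ \varepsilon^{d}/\delta\}\bigr).$$

To see why the distance is halved, suppose that each interior variable of a chain reports whether exactly one of its two sources had an exception. A pattern of exceptions and its complement then produce the same reports. The two are hardest to tell apart when each contains half of the sources, and learning one end of the chain then says a great deal about the other. This is how a repetition code fails; see, e.g., Dennis et al. (2002).

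The second statement shows the role of positivity. A fixed lower bound on $\Pr(\mathbf z)$ rules out such rare reports and raises the exponent from $\lceil d/2\rceil$ to $d$.

## 5 Causal Identification with Exceptions

We now assume that the variables $\mathbf W$ are hidden. Let $X$ be a treatment of distance $d$, let $\mathbf C$ be its projected children, and let $\mathbf Y=\mathbf V\setminus\{X\}$. We need only a quantitative form of the positivity constraint $\Pr(X\mid\mathbf Y)>0$.

**Definition 4.** A model has **overlap** $\gamma>0$ if $\Pr(a,\mathbf y)\ge\gamma\Pr(\mathbf y)$ for every state $a$ of $X$ and every $\mathbf y$. The **identification gap** $\Delta(\varepsilon)$ is the supremum of $|\Pr^1_x(\mathbf y)-\Pr^2_x(\mathbf y)|$ over all $x,\mathbf y$ and all pairs of $\varepsilon$-models with overlap $\gamma$ and $\Pr^1(\mathbf V)=\Pr^2(\mathbf V)$.

Any method that computes the effect from $\Pr(\mathbf V)$ has worst-case error at least $\Delta(\varepsilon)/2$.

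Order the observed variables topologically as $V_1,\dots,V_n$. For a fixed $\mathbf y$, let $r_j(a)$ be $\Pr(v_j\mid v_1,\dots,v_{j-1})$ evaluated at the instantiation $(a,\mathbf y)$. Both formulas in (2), like the general formula of Tian and Pearl (2002), have the form

$$\sum_a\ \prod_{j\in I}r_j(x)\prod_{j\notin I}r_j(a) \tag{3}$$

for a set $I$ that is read from the graph. We will instead let $I$ depend on how surprising the states in $\mathbf y$ are.

Give each variable $S$ a length $\ell(S)\ge0$. Let $D(T,T')$ be the least total length of the sources of a chain from $T$ to $T'$ relative to $\mathbf V$, with $D(T,T)=0$. The distance to a set is the minimum over its members. Let $\mathrm{Obs}(S)$ be the observed variables that $S$ feeds.

**Definition 5.** The **decoded estimate** of $\Pr_x(\mathbf y)$ is $0$ if $\Pr(x,\mathbf y)=0$. Otherwise it is (3), with $I$ obtained as follows. Start with $I=\emptyset$, with $\ell(S)=\log(1/\varepsilon)$ for $S\in\mathbf W$, and with $\ell(S)=0$ for all other $S$. For $j=1,\dots,n$:

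1. Add $j$ to $I$ if $D(V_j,X)>D(V_j,\mathbf C)$.
2. Let $c_j=\log(1/r_j(x))$. Simultaneously for all $S$, set
$$\ell(S)\leftarrow\Bigl[\ell(S)-\bigl[c_j-D(V_j,\mathrm{Obs}(S))\bigr]_+\Bigr]_+ .$$

Step 2 erases all length within radius $c_j$ of $V_j$, since a surprising observation casts doubt on nearby dependencies. Growing regions in this way is an idea from primal-dual algorithms (Goemans and Williamson, 1995) and from the union-find decoder (Delfosse and Nickerson, 2021). Here the remaining lengths bound the conditional probabilities of exceptions in *every* model that agrees with the data.

**Theorem 2.** In every $\varepsilon$-model with overlap $\gamma$, the decoded estimate is within $O(\varepsilon^{d/2})$ of $\Pr_x(\mathbf y)$, for all $x$ and $\mathbf y$. Hence $\Delta(\varepsilon)=O(\varepsilon^{d/2})$.

In graph (1), when $m$ is not a rare state, the procedure roughly amounts to using the back-door formula if $\Pr(z)$ exceeds $\sqrt\varepsilon$ and the front-door formula otherwise. For a smaller set of outcomes, one can restrict $G$ to the ancestors of the treatment and outcomes and sum the estimates. This multiplies the bound by the number of terms.

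We next give lower bounds. Consider a chain $X=T_0,S_1,\dots,T_k\in\mathbf C$. Call $T_s$, with $s\ge1$, an *observer* of the chain if every $T_i$ with $i\notin\{0,s\}$ is a projected parent of $T_s$.

**Theorem 3.** Let $\gamma\le1/10$ and $d<\infty$.

(a) In every graph, $\Delta(\varepsilon)=\Omega(\varepsilon^d)$.

(b) If some chain of weight $d$ from $X$ to $\mathbf C$ has an observer, then $\Delta(\varepsilon)=\Omega(\varepsilon^{\lceil d/2\rceil})$.

(c) If that chain also has sources from $\mathbf W$ on both sides of the observer, then $\Delta(\varepsilon)=\Theta(\varepsilon^{d/2})$.

The topologically last $T_i$ of any chain can be made an observer by adding edges between observed variables, and this does not change $d$. So for *every* pattern of confounding, the exponent in Theorem 2 is optimal up to rounding unless one also relies on the absence of such edges.

To illustrate (c), let $G(d_1,d_2)$, with $d_1,d_2\ge1$, be the following extension of graph (1). It contains $X\to M\to Y$, a chain of $d_1$ functional roots from $X$ to $Y$, and a chain of $d_2$ functional roots from $Y$ to $M$. The interior variables of the two chains are observed covariates and are parents of $Y$.

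**Corollary 1.** In $G(d_1,d_2)$ with $\gamma\le1/10$, we have $\Delta(\varepsilon)=\Theta(\varepsilon^{(d_1+d_2)/2})$. The two formulas in (2), with $z$ standing for all covariates, have worst-case errors $\Omega(\varepsilon^{\lceil d_1/2\rceil})$ and $\Omega(\varepsilon^{\lceil d_2/2\rceil})$, respectively.

Thus $d/2$ is exactly the best exponent that distance $d\ge2$ guarantees. Graph (1) is $G(2,1)$. In $G(2k,2k)$, both formulas can be wrong by order $\varepsilon^k$, while the decoded estimate has error $O(\varepsilon^{2k})$.

In the usual setting of covariate adjustment, we can determine the gap for every graph and every level of positivity.

**Proposition 2.** Suppose $\mathbf V=\mathbf Z\cup\{X,Y\}$, no member of $\mathbf Z$ descends from $X$, and $X$ and all of $\mathbf Z$ are parents of $Y$. Let $\gamma\le1/10$ and $0<\delta\le8^{-N}$. Among models that satisfy $\Pr(\mathbf z)\ge\delta$ for all $\mathbf z$, the identification gap is $\Theta(\min\{\varepsilon^{\lceil d/2\rceil},\varepsilon^d/\delta\})$. Adjustment for $\mathbf Z$ attains this order.

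Finally, one could define the distance of an arbitrary effect as the number of dependencies that must be removed to make it unidentifiable. Such a distance guarantees only first order, even under strict positivity.

**Proposition 3.** (a) Consider any F-identifiable effect and any $\delta>0$. Two $\varepsilon$-models with the same $\Pr(\mathbf V)\ge\delta$ give values within $O(\varepsilon)$ of each other, with a constant that depends on $G$ and $\delta$.

(b) For every $m\ge1$, there is an effect of one treatment on one outcome that stays F-identifiable as long as any one of $m$ dependencies is kept, yet differs by $\Omega(\varepsilon)$ between two $\varepsilon$-models with the same $\Pr(\mathbf V)\ge8^{-m-3}$.

In (b), each dependency supports its own identifying formula, but exceptions can bias all $m$ formulas by the same amount.

## 6 Conclusion

We studied causal inference from functional dependencies that have exceptions. A D-separation of distance $d$ holds up to order $\varepsilon^{\lceil d/2\rceil}$. The distribution under a single treatment of distance $d$ can be recovered up to order $\varepsilon^{d/2}$, by choosing the identifying formula separately for each instantiation. Both exponents are optimal, the second for every $d\ge2$.

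For a particular graph in which no shortest chain has an observer, our bounds place the gap only between $\varepsilon^d$ and $\varepsilon^{d/2}$. We also made no attempt to optimize the constant in Theorem 2, which grows rapidly with the size of the graph.

## Appendix A: Noises, Switching and Parity Chains

### A.1 Noises

Every model can be written so that each variable $S$ is a function of its parents and of a finite noise $\omega_S$, with the noises independent. Let $P$ be their joint law. In an $\varepsilon$-model, the CPT of $W\in\mathbf W$ is a mixture of a deterministic CPT, with weight $1-\varepsilon$, and another CPT. We may therefore assume that $\omega_W$ takes a *default* value with probability $1-\varepsilon$.

Call $S$ *active* in $\omega$ if $S\notin\mathbf W$ or $\omega_S$ is not the default. Then:

- all members of a set $F$ are active with probability $\varepsilon^{|F\cap\mathbf W|}$;
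- if $\omega_S\ne\omega'_S$, then $S$ is active in $\omega$ or in $\omega'$.

To *clamp* $\mathbf Z$ to $\mathbf z$ is to substitute $\mathbf z$ wherever a member of $\mathbf Z$ appears as a parent, while still computing an *output* for every variable. This is the node splitting of Richardson and Robins (2013). The output of $T$ depends only on the noises in $\sigma(T)$, the set of variables that feed $T$ relative to $\mathbf Z$. By induction along a topological order, the event $\mathbf Z=\mathbf z$ occurs exactly when every $T\in\mathbf Z$ outputs its value in $\mathbf z$. On that event, all outputs equal the actual values.

### A.2 Switching

The next lemma adapts the disagreement argument of van den Berg (1993).

For each $T$ in a set $J\subseteq\mathbf Z$, let $A_T$ and $A'_T$ be events that depend only on the noises in $\sigma(T)$. Suppose that $A_T=A'_T$ unless $T\in J^*$, where $J^*\subseteq J$. Let
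$$\mu=P\Bigl(\cdot\Bigm|\bigcap_{T\in J}A_T\Bigr),\qquad \mu'=P\Bigl(\cdot\Bigm|\bigcap_{T\in J}A'_T\Bigr).$$
Fix sets of variables $R$ and $R'$. Call a pair $(\omega,\omega')$ *bad* if its members differ at each of some variables $S_1,\dots,S_k$ such that:

- $S_1\in R$;
- any two consecutive $S_i$ lie in a common $\sigma(T)$ with $T\in J$;
- $S_k\in R'$, or $S_k\in\sigma(T)$ for some $T\in J^*$.

In a shortest such sequence, the $S_i$ are distinct, and so are the connecting variables $T$. Pairs that are not bad are *good*.

**Lemma 1.** There is an involution of the good pairs that preserves $\mu\otimes\mu'$, exchanges $\omega_R$ with $\omega'_R$, and leaves $\omega_{R'}$ and $\omega'_{R'}$ in place.

*Proof.* Let $Q$ be the set of last elements of all sequences of differing variables that satisfy the first two conditions. Exchange $\omega_Q$ with $\omega'_Q$. This preserves the set of differing variables, hence $Q$ and goodness, so it is an involution. It also preserves $P(\omega)P(\omega')$.

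Let $T\in J$. If $\sigma(T)$ misses $Q$, its noises are unchanged. Otherwise $T\notin J^*$, and $Q$ contains all differing variables of $\sigma(T)$. The two restrictions to $\sigma(T)$ are then exchanged, and $A_T=A'_T$. In both cases the condition "$\omega\in A_T$ and $\omega'\in A'_T$" is preserved. Finally, $Q$ contains all differing variables of $R$ and none of $R'$. ∎

### A.3 Parity Chains

Our lower bounds use the following models. Given a chain relative to $\mathbf Z$, each source $S_i$ draws an independent bit $B_i$ with mean $p_i$. We take $p_i=\varepsilon$ if $S_i\in\mathbf W$ and $p_i=1/2$ otherwise. The state of each variable outside $\mathbf Z$ is the tuple of its parents' states, together with its own bit if it is a source. These CPTs satisfy Definition 1.

Each variable can now read the bits that feed it. When $\mathbf Z=\mathbf V$, each observed variable can also read its projected parents. Members of $\mathbf Z$ that are not on the chain are independent fair coins, or constants if they are in $\mathbf W$. They change the probability of an instantiation by a factor between $2^{-N}$ and $1$.

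A *parity chain* sets $T_i=B_i\oplus B_{i+1}$ for $0<i<k$, and flips each $T_i$ independently with probability $\eta\in[0,1/4]$. Write $\mathbf O=(T_1,\dots,T_{k-1})$. Let $\mathbf o$ be a least likely value of $\mathbf O$, and let $q=\Pr(\mathbf o)$, which is positive.

**Lemma 2.** For a chain of weight $w$,
$$|\operatorname{Cov}(B_1,B_k\mid\mathbf o)|=\Theta(\varepsilon^w/q^2).$$
If $\eta=0$, then $q\le2\varepsilon^{\lfloor w/2\rfloor}$. For each $0<t\le4^{-N}$, some $\eta$ gives $t\le q\le\max\{t,2\varepsilon^{\lfloor w/2\rfloor}\}$.

*Proof.* The $2\times2$ matrix with entries $\Pr(B_1=b,B_k=b',\mathbf o)$ is a product of the matrices $\operatorname{diag}(1-p_i,p_i)$ and of $k-1$ matrices with determinant $\pm(1-2\eta)$. Its determinant is therefore
$$\pm(1-2\eta)^{k-1}\prod_ip_i(1-p_i)=\pm\Theta(\varepsilon^w).$$
The conditional covariance is this determinant divided by $q^2$.

For $\eta=0$, take a bit pattern with a 1 at exactly $\lfloor w/2\rfloor$ of the sources in $\mathbf W$. Only its complement gives the same value of $\mathbf O$, so this value has probability at most $2\varepsilon^{\lfloor w/2\rfloor}$.

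If $q\ge t$ at $\eta=0$, the last claim follows. Otherwise, $q$ is continuous in $\eta$ and is at least $4^{-N}$ at $\eta=1/4$, so some $\eta$ gives $q=t$. ∎

## Appendix B: Proofs

We prove Proposition 1 after Theorems 1–3, whose proofs do not use it.

### Proof of Theorem 1

*Upper bounds.* Draw $\mathbf z$ from $\Pr$, and then draw $\omega,\omega'$ independently from $P(\cdot\mid\mathbf Z=\mathbf z)$. Apply Lemma 1 with $J=\mathbf Z$ and $J^*=\emptyset$, taking $R$ and $R'$ to be the variables that feed $\mathbf X$ and $\mathbf Y$. On good pairs, $(\mathbf X(\omega),\mathbf Y(\omega))$ and $(\mathbf X(\omega'),\mathbf Y(\omega))$ have the same law given $\mathbf z$. Hence $\operatorname{dep}(\mathbf X,\mathbf Y\mid\mathbf Z)$ is at most the probability of a bad pair.

A bad pair differs at all sources of a chain from $\mathbf X$ to $\mathbf Y$. If $d=\infty$, there is no such pair. Otherwise, at least $d$ members of $\mathbf W$ are active in $\omega$ or $\omega'$, so at least $\lceil d/2\rceil$ are active in one of the two. Each has marginal law $P$, so

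$$\Pr(\text{bad})\le2\binom{|\mathbf W|}{\lceil d/2\rceil}\varepsilon^{\lceil d/2\rceil}. \tag{4}$$

If $\Pr(\mathbf z)\ge\delta$ for all $\mathbf z$, the joint law of $(\omega,\omega')$ is at most $(P\otimes P)/\delta$. Hence

$$\Pr(\text{bad})\le\binom{|\mathbf W|}{d}(2\varepsilon)^d/\delta. \tag{5}$$

*Lower bounds.* Put a parity chain on a chain of weight $d$. Since $\mathbf X$ determines $B_1$ and $\mathbf Y$ determines $B_k$,
$$\operatorname{dep}(\mathbf X,\mathbf Y\mid\mathbf Z)\ge2q\,|\operatorname{Cov}(B_1,B_k\mid\mathbf o)|=\Omega(\varepsilon^d/q).$$
For the first statement take $\eta=0$, which is allowed even if some $T_i$ are in $\mathbf W$. For the second take $t=2^N\delta$ in Lemma 2, which ensures $\Pr(\mathbf z)\ge\delta$. ∎

### Proof of Theorem 2

Write $\ell_j$ and $D_j$ for the lengths and distances after round $j$, and let $\ell_j(F)=\sum_{S\in F}\ell_j(S)$. Chains are paths in the bipartite graph that joins each source to the observed variables it feeds. A walk in this graph can be shortened to a chain, so $D_j$ satisfies the triangle inequality.

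The proof has three parts. Lemma 3 limits how fast distances shrink. Lemma 4 shows that the lengths keep bounding the probabilities of exceptions. We then bound the error in each factor of (3).

**Lemma 3.** $D_j(T,T')\ge D_{j-1}(T,T')-2c_j$.

*Proof.* Each source $S$ that is shortened in round $j$ satisfies

$$\ell_{j-1}(S)+D_{j-1}(V_j,\mathrm{Obs}(S))\le\ell_j(S)+c_j. \tag{6}$$

Take a chain from $T$ to $T'$ that is shortest for $\ell_j$. If at most one of its sources was shortened, its length fell by at most $c_j$. Otherwise let $S$ and $S'$ be the first and last shortened sources. Replace the part between them by $\ell_{j-1}$-shortest routes from $S$ to $V_j$ and from $V_j$ to $S'$. By (6), the resulting walk has $\ell_{j-1}$-length at most $D_j(T,T')+2c_j$. ∎

Say that a law $\mu$ on the noises is *$(K,\ell)$-dominated* if, for every set $F$,
$$\mu(\text{all of }F\text{ are active})\le Ke^{-\ell(F)}.$$
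The law $P$ is $(1,\ell_0)$-dominated.

**Lemma 4.** Let $\mu,\mu'$ be as in Appendix A.2 with $\mathbf Z=\mathbf V$, and suppose both are $(K,\ell_{j-1})$-dominated. Let $A$ be an event that depends only on the noises in $\sigma(V_j)$.

(a) $|\mu(A)-\mu'(A)|\le3^NK^2e^{-D_{j-1}(V_j,J^*)}$.

(b) If $\mu(A)\ge\beta e^{-c_j}$ with $\beta>0$, then $\mu(\cdot\mid A)$ is $(K+3^NK^2/\beta,\ \ell_j)$-dominated.

*Proof.* (a) By Lemma 1 with $R=\sigma(V_j)$ and $R'=\emptyset$, the difference is at most the probability of a bad pair. For a bad pair, the sources of some chain from $V_j$ to $J^*$ split into a set $H$ that is active in $\omega$ and a set $H'$ that is active in $\omega'$. For given $H,H'$, this has probability at most $K^2e^{-\ell_{j-1}(H\cup H')}$. There are at most $3^N$ choices of $(H,H')$.

(b) Fix $F$, and let $B$ be the event that all of $F$ are active. Deleting from $F$ the variables with $\ell_j(S)=0$ enlarges $B$ and leaves $\ell_j(F)$ unchanged. We may thus assume that $F$ is nonempty and $\ell_j>0$ on $F$. Let
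$$u=\min_{S\in F}D_{j-1}(V_j,\mathrm{Obs}(S)).$$
A minimizing $S$ was shortened by exactly $[c_j-u]_+$, so

$$\ell_j(F)\le\ell_{j-1}(F)-[c_j-u]_+. \tag{7}$$

Apply Lemma 1 to two copies of $\mu$, with $R=\sigma(V_j)$, $R'=F$ and $J^*=\emptyset$. The involution maps good pairs with $\omega\in A\cap B$ to pairs with $\omega\in B$ and $\omega'\in A$. Hence
$$\mu(A\cap B)\le\mu(A)\mu(B)+(\mu\otimes\mu)(\omega\in B\text{ and the pair is bad}).$$

For a bad pair, follow its sequence up to, but not including, the first member of $F$. These variables lie outside $F$ and have total $\ell_{j-1}$-length at least $u$. Split them into $H$ and $H'$ as in (a). If $\omega\in B$, then $F\cup H$ is active in $\omega$ and $H'$ is active in $\omega'$. The last term is therefore at most $3^NK^2e^{-\ell_{j-1}(F)-u}$. Dividing by $\mu(A)$ gives
$$\mu(B\mid A)\le e^{-\ell_{j-1}(F)}\bigl(K+3^NK^2\beta^{-1}e^{c_j-u}\bigr),$$
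and (7) completes the proof. ∎

**Three families of events.** Fix $x$ and $\mathbf y$. For states $a,b$ of $X$, clamp $\mathbf V$ to $(b,\mathbf y)$, and let $A_j^{a,b}$ be the event that $V_j$ outputs its value in $(a,\mathbf y)$. This event depends on $a$ only if $V_j=X$, and on $b$ only if $V_j\in\mathbf C$. We have
$$\Pr\nolimits_x(\mathbf y)=\sum_aP\Bigl(\bigcap_{j\le n}A_j^{a,x}\Bigr),\qquad r_j(a)=P\Bigl(A_j^{a,a}\Bigm|\bigcap_{i<j}A_i^{a,a}\Bigr).$$
Overlap implies that $X$ has at most $1/\gamma$ states, so it suffices to bound the error for one $a$.

Let $h_j=P(A_j^{a,x}\mid\bigcap_{i<j}A_i^{a,x})$ be the true factor, and let $\hat h_j\in\{r_j(x),r_j(a)\}$ be the factor chosen in step 1. Let $\pi_j$ be the probability of the first $j$ states of $(x,\mathbf y)$, so that $\pi_j=e^{-(c_1+\dots+c_j)}$. The choice in round $j$ is defined whenever $\pi_{j-1}>0$, even if $\pi_n=0$.

By overlap, replacing $x$ with $a$ changes each $\pi_j$ by a factor between $\gamma$ and $1/\gamma$. Hence both candidates for $\hat h_j$ satisfy

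$$\gamma^2r_j(x)\le\hat h_j\le r_j(x)/\gamma^2. \tag{8}$$

Set $\theta=\varepsilon^{d/2}$ and $\beta=\gamma^2/2$. Define $K_0=1$, $K_j=K_{j-1}+3^NK_{j-1}^2/\beta$ and $L=3^NK_n^2$. By (8), the estimated term is at most $\beta^{-n}\pi_n$. If $L\theta/\beta\ge1$, the theorem is therefore immediate. Otherwise, let $j^*$ be the largest $j\in\{0,\dots,n\}$ with $\pi_j>L\theta/\beta$.

**Induction.** We claim that for $j\le j^*$, the three laws obtained by conditioning $P$ on the first $j$ events of $A^{x,x}$, $A^{a,a}$ and $A^{a,x}$ are defined and $(K_j,\ell_j)$-dominated. We also claim that

$$|h_j-\hat h_j|\le L\theta/\pi_{j-1}\qquad\text{for }1\le j\le\min(j^*+1,n). \tag{9}$$

The first claim holds at $j=0$. Suppose it holds at $j-1\le j^*$. By Lemma 3,
$$D_{j-1}(X,\mathbf C)\ge d\log(1/\varepsilon)-2\log(1/\pi_{j-1})=2\log(\pi_{j-1}/\theta).$$
By the triangle inequality, the larger of $D_{j-1}(V_j,X)$ and $D_{j-1}(V_j,\mathbf C)$ is at least $\log(\pi_{j-1}/\theta)>0$. There are two cases.

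- If $j\in I$, the distance to $X$ is the larger one, so $V_j\ne X$. The families $A^{a,x}$ and $A^{x,x}$ differ only at $X$, and $\hat h_j=r_j(x)$.
- If $j\notin I$, the distance to $\mathbf C$ is at least as large, so $V_j\notin\mathbf C$. The families $A^{a,x}$ and $A^{a,a}$ differ only on $\mathbf C$, and $\hat h_j=r_j(a)$.

In both cases, Lemma 4(a) with $J=\{V_1,\dots,V_{j-1}\}$ gives (9).

If also $j\le j^*$, the right side of (9) is less than $\beta r_j(x)$, which is at most $\hat h_j/2$. With (8), this gives

$$\beta r_j(x)\le h_j\le r_j(x)/\beta. \tag{10}$$

So $h_j$, $r_j(x)$ and $r_j(a)$ are all at least $\beta e^{-c_j}$. Lemma 4(b) now gives the first claim at $j$.

**Adding up the errors.** Suppose $j^*=n$. All factors are at most 1, so (9) and (10) give
$$\Bigl|\prod_jh_j-\prod_j\hat h_j\Bigr|\le\sum_j|h_j-\hat h_j|\prod_{i<j}h_i\le\sum_j\frac{L\theta}{\pi_{j-1}}\,\beta^{-n}\pi_{j-1}=O(\theta).$$

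Suppose instead that $j^*<n$, and let $j=j^*+1$, so that $\pi_j\le L\theta/\beta$. The true term is at most
$$\prod_{i\le j}h_i\le\beta^{-n}\pi_{j-1}\bigl(\hat h_j+L\theta/\pi_{j-1}\bigr)\le\beta^{-n}(\pi_j/\gamma^2+L\theta)=O(\theta).$$
The estimated term is at most $\beta^{-n}\pi_n=O(\theta)$ as well.

The decoded estimate depends on the model only through $\Pr(\mathbf V)$, so the bound on $\Delta$ follows. ∎

### Proof of Theorem 3

Take a chain $X=T_0,S_1,\dots,T_k\in\mathbf C$ of weight $d$, with bits as in Appendix A.3. Let $X\in\{0,1\}$ with $\Pr(X=1\mid B_1)=1/4+B_1/2$, and let $x=1$.

In all models below, $T_k$ is the only observed variable that may use the value of $X$. The CPT entries of $X$ and $T_k$ lie in $[1/4,3/4]$. Changing the state of $X$ therefore changes $\Pr(\mathbf v)$ by a factor of at most 9, which gives overlap $1/10$.

**Part (a).** Let $m_1=E[B_1\mid X=1]$, and let $m_i=p_i$ for $i\ge2$. Give $T_1,\dots,T_k$ the states $\pm1$. For $i<k$, set
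$$\Pr(t_i\mid B_i,B_{i+1})=\tfrac12+\tfrac14t_i(B_i-m_i)(B_{i+1}-p_{i+1}).$$
In the first model, $T_k$ is a fair coin. In the second, $\Pr(t_k\mid X,B_k)=\frac12+\frac14t_kX(B_k-m_k)$.

The models agree when $X=0$. For $X=1$, subtract the two probabilities of $(t_1,\dots,t_k)$ given the bits, and average over $B_k,\dots,B_2$ in this order. The result is
$$4^{-k}\,t_1\cdots t_k\,(B_1-m_1)\prod_{i\ge2}\operatorname{Var}(B_i).$$
This has mean zero given $X=1$, so the observational distributions agree. Under $do(X=1)$, the factor $B_1-m_1$ has mean
$$p_1-m_1=-\frac{\operatorname{Var}(B_1)}{2\Pr(X=1)}.$$
The effects therefore differ by $\Theta(\varepsilon^d)$. Both models satisfy $\Pr(\mathbf V)>0$.

**Part (b) when the observer is $T_k$.** Use a parity chain. In the first model, $T_k=1$ with probability $1/4+B_k/2$ if $\mathbf O=\mathbf o$, and with probability $1/2$ otherwise. In the second model, $T_k$ ignores $B_k$ and is drawn from the first model's $\Pr(T_k\mid X,\mathbf O)$. The observational distributions agree. Under $do(X=1)$, the probabilities of $(\mathbf o,T_k=1)$ differ by

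$$\frac q2\bigl|E[B_k\mid\mathbf o,X=1]-E[B_k\mid\mathbf o]\bigr|=\frac{q\,|\operatorname{Cov}(B_1,B_k\mid\mathbf o)|}{4\Pr(X=1\mid\mathbf o)}=\Theta(\varepsilon^d/q). \tag{11}$$

Taking $\eta=0$ gives $\Omega(\varepsilon^{\lceil d/2\rceil})$.

**Parts (b) and (c) when the observer is $T_s$ with $s<k$.** Put one parity chain on $S_1,\dots,S_s$ and another on $S_{s+1},\dots,S_k$. Let their weights be $d_1,d_2$, and let their least likely values be $\mathbf o,\mathbf o'$, with probabilities $q,q'$. Let $T_k\in\{0,1\}$ with $\Pr(T_k=1\mid X,B_k)=1/4+XB_k/2$.

Let $\mathcal E$ be the event $(\mathbf o,\mathbf o',T_k=1)$, and define
$$u_a=E[B_s\mid\mathcal E,X=a],\qquad u'_a=E[B_{s+1}\mid\mathcal E,X=a].$$
Given $X=a$, the joint probability factors over the two chains. In particular, $u_a=E[B_s\mid\mathbf o,X=a]$, and
$$u_1-u_0=\frac{\operatorname{Cov}(B_1,B_s\mid\mathbf o)}{2\operatorname{Var}(X\mid\mathbf o)},\qquad u'_1-u'_0=\frac{\operatorname{Cov}(B_{s+1},B_k\mid\mathbf o')}{2\Pr(T_k=1\mid\mathbf o',X=1)}.$$
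By Lemma 2, these have magnitudes $\Theta(\varepsilon^{d_1}/q^2)$ and $\Theta(\varepsilon^{d_2}/q'^2)$. Let $\tau$ be one quarter of the smaller magnitude.

The observer can tell whether $\mathcal E$ occurred. Outside $\mathcal E$, it is a fair coin. On $\mathcal E$, it equals 1 with probability
$$\frac12+\tau\,\frac{B_s-u_0}{u_1-u_0}\quad\text{in the first model},\qquad\frac12+\tau\,\frac{B_{s+1}-u'_0}{u'_1-u'_0}\quad\text{in the second}.$$
Both expressions lie in $[1/4,3/4]$. Both give $\Pr(T_s=1\mid\mathcal E,X=a)=1/2+\tau a$, so the observational distributions agree.

Under $do(X=1)$, the event $\mathcal E$ has the same probability in both models, and this is at least $qq'/4$. Given $\mathcal E$, the probability of $T_s=1$ is then $1/2+\tau\Pr(X=1\mid\mathbf o)$ in the first model and $1/2+\tau$ in the second. Hence
$$\Delta(\varepsilon)=\Omega(qq'\tau)=\Omega\bigl(\min\{\varepsilon^{d_1}q'/q,\ \varepsilon^{d_2}q/q'\}\bigr).$$

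This bound is symmetric in the two chains, so assume $d_1\ge d_2$, and use Lemma 2 to make $q'=\Theta(1)$.

- If $d_2\ge1$, then $(d_1-d_2)/2\le\lfloor d_1/2\rfloor$, so Lemma 2 allows $q=\Theta(\varepsilon^{(d_1-d_2)/2})$. Both terms are then $\Theta(\varepsilon^{d/2})$, and Theorem 2 gives the matching upper bound.
- If $d_2=0$, take $q=\Theta(\varepsilon^{\lfloor d/2\rfloor})$ to obtain $\Omega(\varepsilon^{\lceil d/2\rceil})$. ∎

### Proof of Corollary 1

The variable $Y$ is an observer of the only chain from $X$ to $M$, so Theorem 3(c) gives the gap. For the two formulas, use the last construction above, one model at a time.

In the first model take $\tau=|u_1-u_0|/4$. The back-door formula uses $1/2+\tau$ where the true value is $1/2+\tau\Pr(X=1\mid\mathbf o)$. Its error is therefore $\Theta(\varepsilon^{d_1}q'/q)$. Take $q'=\Theta(1)$ and $q=\Theta(\varepsilon^{\lfloor d_1/2\rfloor})$.

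In the second model take $\tau=|u'_1-u'_0|/4$. The front-door formula makes the opposite substitution, so its error is $\Theta(\varepsilon^{d_2}q/q')$. Take $q=\Theta(1)$ and $q'=\Theta(\varepsilon^{\lfloor d_2/2\rfloor})$. ∎

### Proof of Proposition 1

Removing a set $F$ from $\mathbf W$ makes the distance zero exactly when $F$ contains all sources from $\mathbf W$ of some relevant chain. It thus suffices to show that each property holds if and only if $d\ge1$.

Suppose $d\ge1$. An exact model is an $\varepsilon$-model for every $\varepsilon$, and a strictly positive $\Pr(\mathbf V)$ has some overlap $\gamma>0$. Letting $\varepsilon\to0$ in Theorems 1 and 2 gives independence and F-identifiability.

Suppose $d=0$. The models in the lower bounds of Theorems 1 and 3(a) are then exact, and they refute the two properties. ∎

### Proof of Proposition 2

Clamp $\mathbf V$ to $(\mathbf z,x,y)$, and let $A_X,A_Y$ be the events that $X$ and $Y$ output $x$ and $y$. No member of $\mathbf Z$ descends from $X$ or $Y$, so $\mu=P(\cdot\mid\mathbf Z=\mathbf z)$ is obtained by conditioning on the outputs of $\mathbf Z$. Moreover,
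$$\Pr\nolimits_x(\mathbf z,y)=\Pr(\mathbf z)\mu(A_Y),\qquad\Pr(y\mid x,\mathbf z)=\mu(A_Y\mid A_X),\qquad\mu(A_X)\ge\gamma.$$
By Lemma 1 with $J=\mathbf Z$, $R=\sigma(X)$ and $R'=\sigma(Y)$, the quantity $|\mu(A_X\cap A_Y)-\mu(A_X)\mu(A_Y)|$ is at most the probability of a bad pair given $\mathbf z$. A bad pair differs along a chain from $X$ to $Y$. So the error of adjustment, even summed over $\mathbf z$, is at most $1/\gamma$ times the smaller of the bounds (4) and (5).

The lower bound is (11), with $t=2^N\delta$ in Lemma 2. ∎

### Proof of Proposition 3

**Part (a).** Chen and Darwiche (2024a) show that eliminating hidden functional variables preserves observational and interventional distributions, and reduces F-identifiability to identifiability. The ID algorithm is complete for the latter (Shpitser and Pearl, 2006). So in strictly positive exact models, the effect is given by a formula built from sums, products and quotients of entries of $\Pr(\mathbf V)$. There are at most $1/\delta$ entries, and the formula is Lipschitz where all of them are at least $\delta/2$.

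Setting the noises of $\mathbf W$ to their defaults turns an $\varepsilon$-model into an exact one. This changes each observational or interventional probability by at most $N\varepsilon$. The claim follows if $N\varepsilon\le\delta/2$, and it is trivial otherwise.

**Part (b).** Take the graph
$$Z_0\to Z_1\to\dots\to Z_m\to X\to Y,$$
with hidden roots $Z_0\leftarrow U\to Y$, $Z_0\leftarrow U'\to X$, and $Z_0\leftarrow W_i\to Z_i$ for $1\le i\le m$. Let $\mathbf W=\{W_1,\dots,W_m\}$.

If some $W_i$ is constant, the CPT of $Z_i$ is $\Pr(z_i\mid z_{i-1})$, so $\Pr_{z_i}$ is identifiable. Under $do(z_i)$, the variables $X$ and $U$ are independent. Hence $\Pr_x(y)=\Pr_{z_i}(y\mid x)$ is identifiable.

Now let $W_i$ be a bit with mean $\varepsilon$, and put $\xi_i=W_i-\varepsilon$ and $\nu=\varepsilon(1-\varepsilon)$. All other variables have states $\pm1$, and $U,U'$ are uniform. Set
$$\Pr(z_0\mid U,U',\mathbf W)=\tfrac12+z_0U\psi,\qquad\psi=\tfrac1{16}\Bigl(\tfrac{2\nu}3U'-\sum_{i=1}^m2^{i-m}\xi_i\Bigr),$$
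$$\Pr(z_i\mid z_{i-1},W_i)=\tfrac12+\tfrac14z_iz_{i-1}+\tfrac18z_i\xi_i,\qquad\Pr(x\mid z_m,U')=\tfrac12+\tfrac14xz_mU'.$$

Averaging over the hidden variables gives
$$\Pr(\mathbf z,X=1)=\tfrac14\prod_i\bigl(\tfrac12+\tfrac14z_iz_{i-1}\bigr).$$
Inserting a factor $U$ into this average replaces the factor $1/2$ of $Z_0$ by $z_0\psi$. Within $\psi$, the term $U'$ multiplies the averaged factor of $X$ by $z_m/2$. The term $\xi_i$ multiplies the averaged factor of $Z_i$ by $\frac\nu3(z_i-z_{i-1}/2)$. The resulting sum telescopes:
$$E[U\mid\mathbf z,X=1]=\frac{2z_0}{16}\cdot\frac\nu3\Bigl(z_m-\sum_{i=1}^m2^{i-m}\bigl(z_i-\tfrac12z_{i-1}\bigr)\Bigr)=\frac{2^{-m}\nu}{24}.$$
Call this value $\kappa$. It does not depend on $\mathbf z$.

In the first model, let $Y$ be a fair coin. In the second, let $\Pr(Y=1\mid X=1,U)=1/2+(U-\kappa)/4$, and let $Y$ be fair when $X=-1$. The observational distributions agree, and all CPT entries of observed variables are at least $1/8$. The two values of $\Pr_{X=1}(Y=1)$ differ by $\kappa/4=\Omega(\varepsilon)$. ∎
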